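# Dimension-dependent neuronal avalanches in networks of critical brain wave modes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the avalanche statistics of networks of deterministic units that begin to spike through a saddle-node bifurcation, such as the nonlinear brain wave modes of Galinsky and Frank. The units have random detunings and are grouped into columns on $\mathbb Z^d$. Each unit spikes at most once, and a spike gives a small lasting excitation to its own and the adjacent columns. In the limit of large columns and at critical coupling the size exponent is $3/2$. We prove that the duration exponent is then $3$ for a single column, $7/3$ for a chain, and $2$ for $d\ge2$, with a factor $\sqrt{\log}$ left undetermined in the plane. For a single column we also find the exact tail constant and the limit law of a long avalanche, whose mean temporal profile is the cube of a parabola. Below critical coupling, sizes have exponential tails and the duration exponent is $3$ in every dimension.

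---

Cortical activity can be described by rhythms and traveling waves or by discrete spikes, and neuronal avalanches are a natural place to test whether the two descriptions fit together. In the experiments of Beggs and Plenz [1] the size $S$ and the duration $T$ of these bursts have probability densities close to $S^{-3/2}$ and $T^{-2}$. These are the exponents of a critical branching process [2], which also gives $S\sim T^2$ and a parabolic mean temporal profile. Relations of this kind are standard tests of criticality [3,4]. A branching process, however, simply prescribes the time between a spike and the spikes it causes. In tissue this time is set by the dynamics of spike onset.

Galinsky and Frank [5] proposed to derive the exponents from that dynamics. Their weakly evanescent cortical wave modes [6] begin to spike at a critical frequency, where the spiking period diverges as an inverse square root. The same transition, a saddle-node bifurcation, governs type-I neurons [7]. The exponents in [5] are obtained by assigning a probability density to the frequency or wave number of one mode and changing variables. No cascade of interacting modes enters the calculation, so it leaves open which avalanches such modes actually generate.

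Work on depinning suggests that the slow onset matters. For a globally coupled elastic medium in a smooth potential, Fisher [8] found the velocity exponent $3/2$. In the work closest to ours, Fernández Aguirre and Jagla [9] predicted $T\sim S^{1/4}$ in that setting. This prediction is supported by a scaling argument and by simulations in which the onset is modeled by a stress-dependent transition rate [10,11]. We know of no proof of it, and of no result on the profile of these avalanches or on large populations coupled in space. The difficulty is that the delay of a unit depends on every spike it receives while escaping, so the delays are neither independent nor memoryless.

In this Letter we find the exponents for columns of modes on $\mathbb Z^d$, where $d=0$ means a single column. We assume that excitation lasts for the whole avalanche and that each mode spikes at most once. The column size tends to infinity first. A duration exponent $\tau_T$ means that $\mathbb P(T>t)=t^{1-\tau_T+o(1)}$. At critical coupling the size exponent is always $3/2$, and Theorems 1 and 2 below give the following.

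| Network | $\tau_T$ | Size and duration |
|---|---|---|
| single column | $3$ | $S\sim T^4$ |
| chain, $d=1$ | $7/3$ | $S\sim T^{8/3}$ |
| sheet, $d=2$ | $2$ | $S\sim T^2$, up to a logarithm |
| $d\ge3$ | $2$ | $S\sim T^2$ |

We start from the equations that the cubic wave Hamiltonian of [5,6] gives for a mode with amplitude $A$, phase $\phi$ and frequency $\omega$,
$$
\frac{dA}{d\tau}=A+A^2[R_a\cos(\phi-\Phi)-\alpha],\qquad \frac{d\phi}{d\tau}=\omega+AR_\phi\cos\phi. \tag{1}
$$
We take $\alpha>R_a\ge0$, $R_\phi>0$ and $0\le\Phi\le\pi$, which includes the value $\Phi=\pi/2$ used there. With $Q=1/A$ the first equation becomes $dQ/d\tau=Q_0(\phi)-Q$, where $Q_0=\alpha-R_a\cos(\phi-\Phi)$. Equilibria satisfy $Q=Q_0$ and $\omega=\Omega(\phi):=-R_\phi\cos\phi/Q_0$. Their Jacobian has trace $-1-R_\phi\sin\phi/Q_0$ and determinant
$$
\Omega'(\phi)=R_\phi(\alpha\sin\phi-R_a\sin\Phi)/Q_0^2 .
$$
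Thus $\Omega$ has a nondegenerate maximum $\omega_c$ at $\sin\phi=(R_a/\alpha)\sin\Phi$, $\cos\phi<0$. There one eigenvalue is zero and the other is negative.

This is a nondegenerate saddle-node. Put $\mu=\omega-\omega_c$. After an affine change of coordinates and a rescaling of time,
$$
\begin{aligned}
dp/d\tau&=\mu+p^2+O\big(|p|^3+|p||w|+|w|^2+|\mu|(|p|+|w|+|\mu|)\big),\\
dw/d\tau&=\Lambda w+O(|\mu|+p^2+|w|^2),
\end{aligned}\tag{2}
$$
where the spectrum of $\Lambda$ lies in the open left half-plane. We use nothing about (1) except (2), so the results hold for any smooth system of this form. A mode *spikes* when $p$ reaches a small fixed level $p_0>0$.

Each site $z\in\mathbb Z^d$ carries a column of $N$ modes. The neighbors of a column are itself and the $2d$ adjacent columns, $D=2d+1$ in all. Mode $i$ starts at its stable equilibrium with $\mu=-\eta_i$. The detunings $\eta_i$ are independent, with a common density $\rho$ on a small interval $[0,\eta_0]$, $\eta_0\ll p_0^2$. We assume that $\rho$ is continuous and positive at $0$.

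A spike raises the frequency of every mode in the neighboring columns by $\varepsilon^2=J/(DN)$ for the rest of the avalanche. We call this increment a *kick*. The mode that spiked takes no further part. An avalanche is triggered by one spike at the origin at time $0$, and its later evolution is deterministic. Its size $S$ counts all spikes, including the trigger. Its duration $T$ is the time of the last spike, in the slow time $t=\varepsilon\tau$. We set $\lambda=J\rho(0)$ and consider $0<\lambda\le1$.

As $N\to\infty$ the *thresholds* $x_i=\eta_i/\varepsilon^2$ converge to independent Poisson processes of rate $\lambda/D$, one for each column. For $v_i=p_i/\varepsilon$, equation (2) formally becomes
$$
\frac{dv_i}{dt}=v_i^2+I_z(t)-x_i,\qquad v_i(0)=-\sqrt{x_i}. \tag{3}
$$
Here $I_z(t)$ is the number of kicks received up to time $t$ by the column $z$ of mode $i$, and a spike is a blow-up of $v_i$. We first describe this limiting avalanche and then justify the limit.

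Call $I_z-x_i$ the *excess* of the mode. While the excess is negative, $v_i<0$. The mode is *active* from the moment its excess becomes positive until it spikes, and the spike that activates it is its *parent*. Let $e_i\in(0,1)$ be its excess on activation, $K_i$ the number of further kicks it receives while active, and $\Delta_i$ its *delay*, the time it stays active.

A solution of $v'=v^2+y$ with $y>0$ takes time $\pi/\sqrt y$ to pass from $-\infty$ to $+\infty$, and half that time from $0$. Hence a mode with excess at least $y$ spikes within time $\pi/\sqrt y$, and
$$
\frac{\pi}{2\sqrt{e_i+K_i}}\le\Delta_i\le\frac{\pi}{\sqrt{e_i}} . \tag{4}
$$

Number the spikes in order of time, breaking ties by a fixed rule. Let $\mathcal F_k$ record the first $k$ spikes and the thresholds they have passed. The identity and time of the next spike are determined by $\mathcal F_k$. That spike uncovers a fresh unit interval of thresholds in each of $D$ columns. It therefore has a Poisson($\lambda$) number of children, placed uniformly among the neighboring columns, with independent uniform marks $e_i$.

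The genealogy is thus a branching random walk. Given $\mathcal F_k$, the marked trees of descendants of the active modes are independent copies of it. The number $n_k$ of active modes after $k$ spikes is a random walk with $n_0=1$ and steps $\mathrm{Poisson}(\lambda)-1$, and $S$ is its first zero. This gives the classical size law
$$
\mathbb P(S=n)=\frac{e^{-\lambda n}(\lambda n)^{n-1}}{n!},\qquad \mathbb P(S>s)\sim\sqrt{\frac2{\pi s}}\quad\text{if }\lambda=1. \tag{5}
$$
The spike times have no such branching property, because different families kick each other.

To justify (3), suppose that $|\mu(\tau)|\le\delta^2$ throughout. Use a norm adapted to $\Lambda$, take $C_0$ large, and then take $p_0$ and $\delta$ small. The region $|w|\le C_0(\delta^2+p^2)$ contains the initial equilibrium and cannot be left while $|p|\le p_0$. Indeed, on its boundary $|w|$ decreases at a rate of order $C_0(\delta^2+p^2)$, while $C_0p^2$ changes at a rate smaller by a factor $O(p_0)$. In this region
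$$
dp/d\tau=\mu+p^2+O(|p|^3+\delta^3),
$$
and in particular $p$ never reaches $-p_0$.

Consider the network up to its $L$-th spike. A mode with $x_i\ge2L$ has $-\eta_i\le\mu\le-\eta_i/2$. Taking $\delta^2=\eta_i$ gives $dp/d\tau<0$ at $p=0$, so this mode does not spike. Every other mode obeys (3) with an error $O(\varepsilon+\varepsilon|v|^3)$. The error vanishes on bounded ranges of $v$, and the passage from a large value $v_0$ to $p_0/\varepsilon$ takes time at most $2/v_0$. So the spike time of a mode converges to its blow-up time whenever its threshold converges and its input converges almost everywhere.

Couple the thresholds so that they converge almost surely, and take $L$ larger than the size of the limiting avalanche. Only finitely many modes with $x_i<2L$ are within reach. By induction over the limiting spike times, the network reproduces the limiting spikes at converging times. After the last of them all remaining excesses are bounded above by a negative constant, since thresholds are almost surely not integers. Hence no further spike occurs, and the entire spike record converges in law to that of (3).

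From now on we study (3). The letters $c,C$ denote positive constants that may depend on $d$ and $\lambda$.

For $\lambda<1$ the size has an exponential tail by (5). Since $T\le\sum_i\pi/\sqrt{e_i}$, a union bound gives $\mathbb P(T>t)\le\pi^2\mathbb E S^3/t^2$. If the trigger has exactly one child, that child has $K_i=0$, so (4) gives $\mathbb P(T>t)\ge c/t^2$ for large $t$. The critical slowing of individual modes therefore produces the duration exponent $3$, with no power law for sizes. In the rest of the Letter $\lambda=1$.

An upper bound in every dimension follows by ignoring all kicks after activation. Let $\bar T\ge T$ be the largest sum of the variables $\pi/\sqrt{e_i}$ along a line of descent. Then
$$
\mathbb P(\bar T>t)\le9\pi/t. \tag{6}
$$
Estimates of this type are known for age-dependent branching processes [12], and here is a short proof. Let $f_m(t)$ be the same probability for the first $m$ generations, with $f_m=1$ on $t<0$. Let $\ell$ be distributed as $\pi/\sqrt{e_i}$, so that $\mathbb E\ell=2\pi$. Then $f_{m+1}(t)=1-\exp(-\mathbb Ef_m(t-\ell))$ for $t\ge0$. If $f_m$ obeys (6) and $x=9\pi/t\le1$, splitting at $\ell=t/2$ gives
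$$
\mathbb Ef_m(t-\ell)\le\frac{9\pi}t+\frac{36\pi^2}{t^2}+\frac{4\pi^2}{t^2}\le x+\frac{x^2}2 .
$$
Since $1-e^{-x-x^2/2}\le x$, the bound follows by induction.

A lower bound requires control of the kicks that were just ignored. We use a pair energy built from the Green function, as in Tanaka formulas for superprocesses [13]. The estimate holds whatever the order in which the active modes spike. For large $s$ put
$$
g(s)=s^{1/2},\quad s^{1/4},\quad\log s,\quad1\qquad\text{for }d=0,\quad1,\quad2,\quad d\ge3 .
$$
Let $P$ be the transition matrix of a uniform step to a neighboring column. Set $\theta=s^{-1/2}$ and $H=\sum_{l\ge0}(1-\theta)^lP^{l+1}$. The entries of $P^l$ are at most $C(1+l)^{-d/2}$, so those of $H$ are at most $Cg(s)$. Also $PH-H=\theta PH-P$.

Let $\mathcal E_k=\sum_{i\ne j}H(z_i,z_j)$, summed over ordered pairs of modes that are active after $k$ spikes. Suppose the next spike is in column $z$ and kicks $L_{k+1}$ other active modes. With $j$ running over all the other active modes,
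$$
\begin{aligned}
\mathbb E[\mathcal E_{k+1}-\mathcal E_k\mid\mathcal F_k]&=2\sum_j(PH-H)(z,z_j)+(PHP)(z,z)\\
&\le-\frac2D L_{k+1}+Cg(s)(1+\theta n_k).
\end{aligned}
$$
Sum over $k<\min(S,s)$. We have $\mathcal E_0=0$, $\mathcal E_k\ge0$, $\mathbb E[n_k;k<S]=1$ and $\mathbb E\min(S,s)\le C\sqrt s$. Therefore
$$
\mathbb E\sum_{i\text{ among the first }s\text{ spikes}}K_i\le Cg(s)\sqrt s . \tag{7}
$$

We now find a long line of descent that receives few kicks. Fix a small $\delta>0$, and put $h=\lfloor\delta\sqrt s\rfloor$ and $s'=\lceil s/\delta^2\rceil$. Let $Z$ be the size of generation $h$. Let $Z_i$ be the number of its members that equal or descend from $i$. Define $X=\sum K_iZ_i$, summed over those of the first $s'$ spikes that lie in generations $1,\dots,h$. When $i$ is about to spike, $K_i$ is known and $Z_i$ has conditional mean one. So (7) gives $\mathbb EX\le C_\delta g(s)\sqrt s$.

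For large $s$ each of the following events has probability at most $C\delta/\sqrt s$:
$$
\{S>s,\ Z=0\},\qquad\{0<Z<\delta^2h\},\qquad\{S>s'\},\qquad\{X>C_\delta\, g(s)s/\delta\}.
$$
The first and last bounds are Markov's inequality, since the first $h$ generations have mean total size $h$. The third follows from (5). The second follows from the theorems of Kolmogorov and Yaglom [14]: $\mathbb P(Z>0)\sim2/h$, and given $Z>0$ the variable $2Z/h$ converges in law to a unit exponential.

On $\{S>s\}$, outside these events, $X/Z$ is the average of $\sum K_i$ over the lines leading to generation $h$. Some line therefore has $\sum K_i\le C'_\delta g(s)h$. By (4) and Jensen's inequality its total delay is at least $(\pi/2)h(1+C'_\delta g(s))^{-1/2}$. Hence, for large $s$,
$$
\mathbb P\big(T\ge c_\delta\sqrt{s/g(s)}\ \big|\ S>s\big)\ge1-C\delta. \tag{8}
$$

For $d\ge3$ the bounds (6) and (8) match. Low dimensions need a better upper bound, and we prepare one random walk estimate for it. Let $W$ be a nondegenerate centered walk of finite variance, started at $0$ or $1$ and stopped at the first step $S\ge1$ with $W_S\le0$. For $y\ge1$ let $\mathcal N(y)$ count the steps $1\le k<S$ with $W_k<y$.

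Cut the path at its weak descending ladder epochs. From a starting point $z\ge0$ there are on average at most $C(1+z)$ pieces. By duality [15, XII.2], the mean number of visits of a piece below $y$ is bounded by the renewal function of the ascending ladder heights, which is at most $Cy$. Thus $\mathbb E_z\mathcal N(y)\le C(1+z)y$, and the Markov property gives $\mathbb E\mathcal N(y)^3\le Cy\cdot y^2\cdot y^2$. By Minkowski's inequality,
$$
U(y):=\sum_{1\le2^j\le y}2^{-3j/2}\mathcal N(3\cdot2^j)\qquad\text{satisfies}\qquad\mathbb EU(y)^3\le C\sqrt y . \tag{9}
$$
The stopped walk $n_k$ is a nonnegative martingale, so it reaches $y$ with probability at most $1/y$. Taking $y=x^2$ in (9) gives
$$
\mathbb P\Big(\sum_{1\le k<S}n_k^{-3/2}>x\Big)\le C/x^2. \tag{10}
$$

We can now prove that $\mathbb P(T>t)\le Ct^{-4/3}$ on the chain. Let $R$ be the largest distance of a spike from the origin. Then $\mathbb P(R\ge r)\le32/(r+4)^2$ (see [16] for sharp results). Indeed, $f(r)=16/(r+4)^2$ satisfies $f(0)=1$ and $Pf\le f+f^2/2$ for $r\ge1$, so the induction used for (6) applies in each direction. In particular $\mathbb ER<\infty$. For large $t$ put
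$$
s=t^{8/3},\qquad V=\lceil t^{2/3}\rceil,\qquad m=t^{4/5},\qquad u=t^{9/10}.
$$
We discard three events, each of probability $O(t^{-4/3})$.

(a) $S>s$ or $R\ge V$.

(b) In some column $|z|\le V$, a subinterval of $[0,s]$ with integer endpoints and length $j\ge t^{1/10}$ contains more than $j$ thresholds; or for some $k\le s$ with $n_k>m$, the next $\lceil n_k/2\rceil$ spikes have more than $n_k$ children. Poisson tail bounds make this less likely than any power of $1/t$.

(c) Some mode activated by time $t$ has delay greater than $u$.

A mode as in (c) has $e_i<\pi^2/u^2$. Its column also receives no further kick for a time $u-\pi$, since one more kick would make it spike within time $\pi$. We count such modes by the Mecke formula [17], which expresses the mean of a sum over Poisson points as an integral over the position of one added point. The added mode has no influence before it spikes, so the pause in kicks also occurs in the avalanche without it. That avalanche kicks at most $2R+3$ columns, and each has at most $1+t/(u-\pi)$ such pauses beginning by time $t$. The probability of (c) is therefore at most
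$$
\frac{\pi^2}{3u^2}\Big(1+\frac t{u-\pi}\Big)\mathbb E(2R+3)=O(t^{-17/10}).
$$

Consider first the time during which more than $m$ modes are active, and work outside (a) and (b). If $n_k>m$, put $j=\lfloor n_k/(6V)\rfloor\ge t^{1/10}$. At most $j(2V+1)\le n_k/2$ active modes have excess below $j$, and all the others spike within time $\pi/\sqrt j$. The next $\lceil n_k/2\rceil$ spikes thus take time at most
$$
C\sqrt{V/n_k}\le C\sqrt V\sum_{k\le l<k+\lceil n_k/2\rceil}n_l^{-3/2},
$$
because $1\le n_l\le2n_k$ in this range. Cover the indices with $n_k>m$ by disjoint blocks of this kind, from left to right. The total time with more than $m$ active modes is at most $C\sqrt V\sum n_l^{-3/2}$. By (10) this exceeds $t/2$ with probability at most $CV/t^2=O(t^{-4/3})$.

It remains to exclude that between $1$ and $m$ modes are active for half of $[0,t]$. Let $\sigma_1$ be the first time with such a number of active modes, and $\sigma_{l+1}$ the first such time at or after $\sigma_l+2u$. Let $B_l$ be the event that $\sigma_l\le t$ and that no mode has been active for longer than $u$ by time $\sigma_l$.

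On $B_{l+1}\subset B_l$, the modes active at $\sigma_l$ have all spiked by $\sigma_l+u$, yet the avalanche is still running at $\sigma_l+2u$. So one of their at most $m$ trees of descendants has $\bar T>u$. By (6) this has conditional probability at most $9\pi m/u\le1/2$. Hence $\mathbb P(B_l)\le2^{1-l}$.

The times with between $1$ and $m$ active modes are covered by the intervals $[\sigma_l,\sigma_l+2u)$. If they fill half of $[0,t]$ and (c) does not occur, then $B_l$ holds with $l=\lceil t/(4u)\rceil$. This has negligible probability, which completes the upper bound on the chain.

Combining (8) with (5) gives lower bounds on the duration tails. Dividing the upper bounds by $\mathbb P(S>s)$ bounds the duration of a large avalanche from above. We have proved the following.

**Theorem 1.** *For the large-column limit (3) with $\lambda=1$, the size has the law (5), and for large $t$*
$$
\begin{aligned}
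c\,t^{-4/3}&\le\mathbb P(T>t)\le C\,t^{-4/3}&&(d=1),\\
c\,t^{-1}(\log t)^{-1/2}&\le\mathbb P(T>t)\le C\,t^{-1}&&(d=2),\\
c\,t^{-1}&\le\mathbb P(T>t)\le C\,t^{-1}&&(d\ge3).
\end{aligned}
$$
*For every $\delta>0$ there are $c_\delta,C_\delta>0$ such that, for large $s$ and with probability at least $1-\delta$ given $S>s$,*
$$
\begin{aligned}
c_\delta s^{3/8}&\le T\le C_\delta s^{3/8}&&(d=1),\\
c_\delta\sqrt{s/\log s}&\le T\le C_\delta\sqrt s&&(d=2),\\
c_\delta\sqrt s&\le T\le C_\delta\sqrt s&&(d\ge3).
\end{aligned}
$$
*For $0<\lambda<1$ and every $d\ge0$, the size has an exponential tail and $c\,t^{-2}\le\mathbb P(T>t)\le C\,t^{-2}$ for large $t$.*

For a single column the analysis can be made asymptotically exact. Order the thresholds as $x_1<x_2<\cdots$. By comparison in (3) the modes spike in this order, at times $t_1\le t_2\le\cdots$, with $t_0=0$ for the trigger. Between $t_{n-1}$ and $t_n$ the excess of mode $n$ is $Y_n=n-x_n$. This is a random walk from $0$ with steps $1-E$, where $E$ is a unit exponential. We have $S=\min\{n\ge1:Y_n\le0\}$ and $T=t_{S-1}$.

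The gaps $\gamma_n=t_n-t_{n-1}$ satisfy
$$
\gamma_n\le\frac\pi{\sqrt{Y_n}},\qquad\text{and}\qquad\gamma_n\ge\frac\pi{\sqrt{Y_n}}-\frac\pi2\quad\text{if }Y_n<1. \tag{11}
$$
For the second bound, note that the excess before $t_{n-1}$ is at most $Y_n-1$, so $v_n(t_{n-1})\le-\sqrt{1-Y_n}$. Blow-up from that value takes time $(\pi-\arcsin\sqrt{Y_n})/\sqrt{Y_n}$.

When $Y_n$ is large, the input acts as a ramp. Passage through a saddle-node under a ramp is described by the Airy function [18]. Let $a=2.3381\ldots$ be the first positive zero of $\mathrm{Ai}(-\sigma)$. A solution of
$$
d\tilde v/d\sigma=\tilde v^2+\sigma \tag{12}
$$
started at $\sigma=-L$ from any value in $[-\infty,0]$ blows up at a point that tends to $a$ as $L\to\infty$, uniformly in that value. To see this, write $\tilde v=-f'/f$ with $f=\mathrm{Ai}(-\sigma)+q\,\mathrm{Bi}(-\sigma)$. The two extreme starting values give $q=-\mathrm{Ai}(L)/\mathrm{Bi}(L)$ and $q=-\mathrm{Ai}'(L)/\mathrm{Bi}'(L)$. Both tend to zero, and no blow-up occurs for $\sigma\le0$.

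We claim that for each $b>0$, $b\ne a$, there is $B>1$ such that, whenever $0\le m<m+k<S$ and $y>0$,
$$
t_{m+k}-t_m\le(b/y)^{3/2}(k+By)\quad\text{if }b>a\text{ and }\min_{m<n\le m+k}Y_n\ge y, \tag{13}
$$
$$
t_{m+k}-t_m\ge(b/y)^{3/2}(k-By)\quad\text{if }b<a\text{ and }\max_{m<n\le m+k}Y_n\le y-1. \tag{14}
$$
These are pathwise counterparts of Fisher's $3/2$ law [8]. They follow by a monotone comparison in the spirit of [19]. Put $r=(y/b)^{3/2}$. The substitution $\sigma=b+r^{1/3}(t-t^*)$, $v=r^{1/3}\tilde v$ turns $v'=v^2+y+r(t-t^*)$ into (12). It maps $[t^*-By/r,\,t^*]$ onto $[b-Bb,\,b]$.

For (13), set $t_j^*=t_m+(j+By)/r$ and assume inductively that $t_{m+i}\le t_i^*$ for $i<j$. On $[t_m,t_j^*)$ we then have $I(t)\ge m+j+r(t-t_j^*)$. Since $x_{m+j}\le m+j-y$, the excess of mode $m+j$ is at least $y+r(t-t_j^*)$ on $[t_j^*-By/r,\,t_j^*)$. As $b>a$, this forces $t_{m+j}\le t_j^*$ when $B$ is large.

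For (14), set $t_j^*=t_m+(j-By)/r$. The inequality $t_{m+j}\ge t_j^*$ is trivial for $j\le By$. For larger $j$, assume it at all smaller indices. Before $t_{m+j}$ we then have $I(t)\le m+1+(j+r(t-t_j^*))_+$. Since $x_{m+j}\ge m+j-y+1$, the excess of mode $m+j$ is at most
$$
\max\{(1-B)y,\ y+r(t-t_j^*)\}.
$$
This bound also holds for $t<0$, where we take $I=0$ and $v$ constant. It is negative up to time $t_j^*-By/r$, so $v<0$ there, and it equals the ramp afterwards. As $b<a$, we get $t_{m+j}\ge t_j^*$ when $B$ is large.

Write $T=T_-+T_+$, where $T_-$ is the sum of the gaps with $Y_n<1$. We treat $T_+$ first, beginning with the time spent at intermediate heights. Let $y=2^j\ge2$. Working from right to left, cover the visits of $Y$ to $[y,2y)$ by disjoint blocks of $y/2$ consecutive indices, each ending at such a visit. The walk rises by at most one per step, so $Y\ge y/2$ on each block. By (13) each block takes time at most $Cy^{-1/2}$.

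The endpoint of each block except the last is followed by $y/2$ steps below $3y$. If there is any block, the first $y$ steps of the walk are also below $3y$. So there are at most $3\mathcal N(3y)/y$ blocks. Summing over $j$, and using (11) for $1\le Y_n<2$, we get
$$
T_{<y}:=\sum_{n<S:\ 1\le Y_n<y}\gamma_n\le CU(y)\qquad(y\ge1).
$$
By (9), for fixed $\kappa,\eta>0$ and large $t$,
$$
\mathbb P(T_{<\kappa t^2}>\eta t)\le C\sqrt\kappa\,\eta^{-3}t^{-2}. \tag{15}
$$

Let $M=\max_{n<S}Y_n$. The undershoot below zero is a unit exponential, so optional stopping gives $\mathbb P(M\ge y)\le1/y$. Doob's inequality, applied to the descent that follows, gives for every integer $k\ge1$
$$
\mathbb P(M\ge y,\ S\le n)\le C_k\,y^{-1}(n/y^2)^k. \tag{16}
$$

Let $\mathbf n$ be Itô's measure of positive Brownian excursions $\mathbf e$, normalized by $\mathbf n(\sup\mathbf e>y)=1/y$, and let $\zeta$ be the length of $\mathbf e$. A centered walk of unit variance conditioned to stay positive converges, after rescaling, to the Brownian meander [20]. Together with (5) and Donsker's theorem for the remaining steps, this has the following consequence. For each $\delta>0$, the law of $(t^{-2}Y_{\lfloor t^4\cdot\rfloor\wedge S},\ t^{-4}S)$ under $t^2\,\mathbb P(\,\cdot\,;S>\delta t^4)$ converges weakly to the law of $(\mathbf e,\zeta)$ under $\mathbf n(\,\cdot\,;\zeta>\delta)$.

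Jointly with this convergence, and uniformly in $s$,
$$
\frac1t\sum_{n\le t^4s,\ n<S,\ Y_n\ge1}\gamma_n\ \longrightarrow\ \Theta(s):=a^{3/2}\int_0^{s\wedge\zeta}\mathbf e(s')^{-3/2}\,ds'. \tag{17}
$$
The integral is finite, because near its ends $\mathbf e$ behaves as a three-dimensional Bessel process. To prove (17), divide a compact part of $(0,\zeta)$ into intervals on which $\mathbf e$ is nearly constant. On each of them apply (13) and (14) with $b$ close to $a$. The term $By$ is of order $t^2$ and is negligible against $k$, which is of order $t^4$. Near the two ends $Y<\kappa t^2$ with $\kappa$ small, and (15) makes their contribution negligible.

The restriction on $S$ can be removed, since (15) and (16) give
$$
t^2\,\mathbb P(T_+>\eta t,\ S\le\delta t^4)\le C(\sqrt\kappa\,\eta^{-3}+\delta\kappa^{-3}).
$$
Let $\delta\to0$ and then $\kappa\to0$. The convergence (17) then also holds with the measures restricted to $\{T_+>t\}$ and $\{\Theta(\zeta)>1\}$. Here we use that $\Theta(\zeta)$ has no atoms, as the next computation shows.

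The limit is identified by a standard time change [21]. In the clock $\Theta/a^{3/2}$, Itô's formula shows that $\mathcal Z=4\mathbf e^{1/4}$ has unit diffusion coefficient and drift $-3/(2\mathcal Z)$. It is a Bessel process of dimension $-2$. Started from $z$, this process hits zero at a time distributed as $z^2/(2\Gamma)$, where $\Gamma$ is a gamma variable of shape $2$. Given that time, it is a six-dimensional Bessel bridge from $z$ to $0$.

Apply this at the first passage of $\mathbf e$ to height $y$, an event of measure $1/y$, and let $y\to0$. Since $z=4y^{1/4}$ and $\mathbb P(\Gamma<x)\sim x^2/2$, we obtain $\mathbf n(\Theta(\zeta)>x)=32a^3/x^2$. Therefore
$$
\mathbb P(T_+>t)\sim32a^3/t^2. \tag{18}
$$
Given $\Theta(\zeta)=x$, the process $\mathcal Z$ is a six-dimensional Bessel bridge from $0$ to $0$ of length $x/a^{3/2}$. In this clock the rescaled number of spikes $s$ grows at rate $(\mathcal Z/4)^6$. By Brownian scaling,
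$$
\Theta^{-1}(ux)=x^4(4a)^{-6}\int_0^u\beta(u')^6\,du',\qquad0\le u\le1, \tag{19}
$$
where $\beta$ is the norm of a standard Brownian bridge in $\mathbb R^6$.

The term $T_-$ comes from modes that only just pass their threshold. Whenever a step of $Y$ ends below $1$, lack of memory makes its endpoint distributed as $1-E$, independently of the earlier path. These landing values $\xi_1,\xi_2,\dots$ are thus independent. The number $\nu$ of positive ones before the avalanche ends is geometric with mean $e-1$, and a positive landing value has density $1/(e-1)$ at $0$.

By (11), $T_-$ is at most $\Sigma=\sum_{l\le\nu}\pi/\sqrt{\xi_l}$ and at least $\Sigma-\pi\nu/2$. The tail of a geometric sum of independent, identically distributed positive variables with a regularly varying tail is asymptotic to $\mathbb E\nu$ times the tail of one term [22]. Hence
$$
\mathbb P(T_->t)\sim\pi^2/t^2. \tag{20}
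$$

Given the landing values, the path consists of $\nu+1$ independent pieces, each started in $[0,1)$. Their lengths are bounded in probability, uniformly in the starting point. A union bound gives $\mathbb P(\nu>L,\ \Sigma>t)\le Ct^{-2}\,\mathbb E[\nu^3;\nu>L]$. It follows that $S$ stays bounded in probability given $\Sigma>t$, and hence also given $T_->t$.

The landing values have mean zero, so by optional stopping each piece reaches a height $y\ge1$ with probability at most $1/y$. Thus
$$
\mathbb P(T_->\eta t,\ M\ge\kappa t^2)\le\frac{\mathbb E[\nu+1;\ \Sigma>\eta t]}{\kappa t^2}=o(t^{-2}).
$$
With (15) and $\kappa\to0$, this gives $\mathbb P(T_->\eta t,\ T_+>\eta t)=o(t^{-2})$ for every $\eta>0$. In view of (18) and (20), the event $\{T>t\}$ is therefore the disjoint union of $\{T_->t\}$ and $\{T_+>t\}$, up to probability $o(t^{-2})$. On each of these events the other part of $T$ is $o(t)$ in probability. On $\{T_+>t\}$ the rescaled spike count converges to (19), because $\Theta$ is continuous and strictly increasing on $[0,\zeta]$.

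Finally we check that means converge. If $T\le t$ with $t\ge1$, then (14) with $b=1$ and $y=M+1$ gives $S\le Ct(M+1)^{3/2}$. For large $x$, the inequality $S\ge xt^4$ then forces $M\ge cx^{2/3}t^2$. By (16) with $k=7$,
$$
\mathbb P(xt^4\le S<2xt^4,\ T\le t)\le Cx^{-3}t^{-2}.
$$
Summing over dyadic $x$, and using (5) for smaller sizes, gives $\mathbb E[S^2;T\le t]\le Ct^6$. A dyadic sum over $T$ then gives $\mathbb E[(S/T^4)^2;T>t]\le Ct^{-2}$. So $S/T^4$ is uniformly integrable given $T>t$. Since $\mathbb E\beta(u)^6=480\,u^3(1-u)^3$, we arrive at the following result.

**Theorem 2.** *For the large-column limit (3) with $d=0$ and $\lambda=1$,*
$$
\mathbb P(T>t)\sim\frac{\pi^2+32a^3}{t^2},
$$
*where $-a$ is the largest zero of the Airy function. Given $T>t$, as $t\to\infty$,*
$$
\Big(\frac Tt,\ \Big(\frac{I(uT)}{T^4}\Big)_{0\le u\le1}\Big)\ \longrightarrow\ \Big(\Pi,\ \Big(\frac{\chi}{(4a)^6}\int_0^u\beta(u')^6\,du'\Big)_{0\le u\le1}\Big)
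$$
*in law, with the uniform topology on paths. Here $\Pi$, $\chi$ and $\beta$ are independent, $\mathbb P(\Pi>x)=x^{-2}$ for $x\ge1$, and $\beta$ is a standard six-dimensional Bessel bridge. The variable $\chi$ equals $1$ with probability $p_*=32a^3/(\pi^2+32a^3)\approx0.976$ and $0$ otherwise. Moreover,*
$$
\mathbb E\Big[\frac{I(uT)}{T^4}\ \Big|\ T>t\Big]\longrightarrow\frac{480\,p_*}{(4a)^6}\int_0^u[u'(1-u')]^3\,du' .
$$

Since $I(T)=S$, the case $u=1$ proves for these networks the law $T\sim S^{1/4}$ predicted in [9,10]. The theorem also shows that about $2.4\%$ of long avalanches do not obey that law. They contain only a few spikes, and they last because a mode lingers near its bifurcation. The mean firing rate of a long avalanche has the profile $T^3[u(1-u)]^3$, in place of the branching parabola $Tu(1-u)$.

In summary, we have derived avalanche statistics from the equations of interacting brain wave modes, in the limit of large columns with lasting excitation and one spike per mode. The critical slowing of individual modes gives the duration exponent $3$ and no power law for sizes. The size exponent $3/2$ appears at critical coupling, which we have assumed and not derived. The duration exponent then depends on how often the modes of an avalanche kick one another while escaping. In a single column and on a chain these kicks change it to $3$ and $7/3$. On a sheet they change the tail by at most a factor of order $\sqrt{\log t}$, so the pair $(3/2,2)$ proposed in [5] does hold in the geometry of the cortex. We expect the lower bound for $d=2$ to be sharp, but have not proved it.

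More generally, the proofs use only the local form (2). They apply to any population of smooth units with a nondegenerate saddle-node and the same coupling, including type-I neurons. Such populations share the size law of a critical branching process in every dimension, yet below dimension two their durations follow different laws.
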